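# Optimal State-Space Realizations for Continuous-Time Parameter Estimation by the Extended Kalman Filter

Claude

*Autonomous unpublished manuscript*

Abstract—**The extended Kalman filter, used as a parameter estimator, depends on the state-space realization in which the model is written. The best realization is determined for stable, correctly specified continuous-time linear models with nonsingular Fisher information. If the parameter set is convex and the subspace of outputs excited by the state noise is fixed, a change of state coordinates makes the unmodified filter locally convergent and asymptotically efficient. If that subspace turns with the parameter, at constant dimension, information is lost in every realization with uncorrelated noises and nonsingular regressor covariance. The least possible loss is computed exactly and is attained. It costs at most a factor of two in variance when the subspace is a line, can cost an arbitrarily large factor when it is a plane, and disappears if the realization may correlate the noises. An identifiable, affinely parameterized state noise covariance is never updated in the usual coordinates. In the new coordinates, with a restart facility, it is estimated efficiently and the estimate converges with probability one.**

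## I. Introduction

A common way to estimate the parameters of a linear stochastic system is to adjoin them to the state and run the extended Kalman filter. This estimator is called the EKFPE. DeWolf and Wiberg [1] studied it in continuous time by an ordinary differential equation (ODE) technique. They showed that it never updates a parameter entering only the state noise covariance.

However, one law for the observations has many state-space realizations, and each gives a different EKFPE. The models

$$dx=ax\,dt+\theta\,dv,\quad dy=x\,dt+dw\qquad\text{and}\qquad dz=az\,dt+dv,\quad dy=\theta z\,dt+dw$$

describe the same data, but only in the first is $\theta$ a noise parameter. This raises the question answered here. How much of the failure of the EKFPE is due to the realization, and how well does the filter do in the best one?

The answer is governed by the *signal subspace*, the subspace of outputs excited by the state noise. The models considered are stable and correctly specified, with nonsingular Fisher information $\mathcal I$.

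- If the signal subspace is fixed on a convex parameter set, a change of state coordinates brings the EKFPE to the Cramér–Rao bound $\mathcal I^{-1}$ (Theorem 2). The subspace is fixed, for instance, for a single output that always contains state noise.
- If the subspace moves at constant dimension, the least asymptotic covariance is $(\mathcal I-\mathcal L)^{-1}$ for an explicit matrix $\mathcal L$ (Theorem 3). The minimum is over realizations of all dimensions with uncorrelated noises and nonsingular regressor covariance.

These statements concern runs that converge, and convergence is guaranteed with high probability for a good initial guess and a small prior variance. For an unknown state noise covariance the results are global (Theorems 4 and 5). In [1] the output matrix is known and the noises are uncorrelated, both as a convenience. For the EKFPE, both restrictions turn out to matter.

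The closest earlier work is Ljung's [2]. He showed in discrete time that the EKFPE differs from the recursive prediction error (RPE) method by a term containing the derivative of the Kalman gain, and he repaired the algorithm by adding that term. Lemma 1 below is his observation. Wiberg and DeWolf [3] also change the algorithm, and continuous-time prediction error and likelihood recursions are analyzed in [4] and [5]. Here the algorithm is left alone, and the issue is how much of Ljung's term a realization can remove.

The choice of coordinates is known to matter in other settings. It is used to improve the stability and observability properties of nonlinear state estimators [6], [7]. Dividing a state by its noise scale is the noncentered parameterization of Bayesian computation [8], which allows ensemble Kalman inversion to learn hyperparameters [9]. These works do not treat the efficiency of the EKFPE or its optimum over realizations.

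Section II defines the filter. Section III states an averaging theorem, whose proof is placed in Appendix A. Section IV constructs efficient realizations, and Section V finds the optimum under uncorrelated noises. Section VI returns to the unknown state noise covariance.

## II. Systems Considered

Let $\theta$ range over an open set $\Theta\subseteq\mathbf R^p$, and write $\partial_i=\partial/\partial\theta_i$. Consider

$$dx=A(\theta)x\,dt+B(\theta)u\,dt+\Sigma(\theta)dv+\Xi(\theta)dw,\qquad dy=C(\theta)x\,dt+dw \tag{1}$$

where $y\in\mathbf R^m$, and $v,w$ are independent standard Wiener processes. The known measurement noise covariance has been normalized to $I$. Put $Q=\Sigma\Sigma^T$. The system is called *uncorrelated* if $\Xi=0$.

*Assumption A1)* The functions $A,B,C,Q,\Xi$ are smooth, $A(\theta)$ is asymptotically stable, and

$$AP+PA^T+Q+\Xi\Xi^T-KK^T=0,\qquad K=PC^T+\Xi \tag{2}$$

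has a symmetric solution $P(\theta)$ for which $\mathscr A=A-KC$ is asymptotically stable.

The last condition is automatic when $\Xi=0$. The solution is unique and nonnegative, and it is smooth by the implicit function theorem. Define

$$h(s)=I-C(sI-\mathscr A)^{-1}K=[I+C(sI-A)^{-1}K]^{-1}. \tag{3}$$

The noise part of $\dot y$ has spectral density $\Phi=h^{-1}h^{-*}$, where $s=i\omega$ and $*$ denotes conjugate transpose. By uniqueness of the normalized minimum phase spectral factor, $\Phi$ determines $h$.

The *given model* is an uncorrelated system (1) of state dimension $n$. A *realization* of it is any system (1), of any dimension, that satisfies A1) and has the same $\Phi$ and the same $g_u=C(sI-A)^{-1}B$ for every $\theta$. For instance, a smooth change of coordinates $x\to T(\theta)x$ gives the realization $(TAT^{-1},TB,T\Sigma,T\Xi,CT^{-1})$, whose gain is $TK$.

*Assumption A2)* The data are stationary and are generated with a true value $\theta_0\in\Theta$. The known input $u$, which may be zero, is a linear function of the state $x_u$ of a stable linear system driven by a Wiener process $v_u$ independent of $v,w$.

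In any realization the data have the innovations representation

$$d\hat x_0=(A_0\hat x_0+B_0u)dt+K_0d\nu,\qquad dy=C_0\hat x_0dt+d\nu \tag{4}$$

where the matrices are evaluated at $\theta_0$, and $\nu$ is a standard Wiener process independent of $v_u$.

Let $M$ and $N$ have columns $\partial_iA\,\hat x+\partial_iB\,u$ and $\partial_iC\,\hat x$. With all matrices evaluated at $\hat\theta$, and $d\epsilon=dy-C\hat x\,dt$, the EKFPE is

$$d\begin{pmatrix}\hat x\\ \hat\theta\end{pmatrix}=\begin{pmatrix}A\hat x+Bu\\0\end{pmatrix}dt+\mathcal K\,d\epsilon,\qquad \mathcal K=\mathcal P\begin{pmatrix}C^T\\N^T\end{pmatrix}+\begin{pmatrix}\Xi\\0\end{pmatrix} \tag{5}$$

$$d\mathcal P/dt=F\mathcal P+\mathcal PF^T+\operatorname{diag}(Q+\Xi\Xi^T,0)-\mathcal K\mathcal K^T,\qquad F=\begin{pmatrix}A&M\\0&0\end{pmatrix}. \tag{6}$$

It is started at a time $t_0\ge1$ from $\hat x=0$, $\hat\theta=\theta_*$, and $\mathcal P=\operatorname{diag}(P(\theta_*),(t_0V_*)^{-1})$, where $V_*>0$. Since the data are stationary, a large $t_0$ only means a small prior variance.

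Following Friedland [10] (see also [11]), write

$$\mathcal P=\begin{pmatrix}P_t+WSW^T&WS\\SW^T&S\end{pmatrix},\qquad S=(tV)^{-1},\qquad \psi=CW+N,\qquad K_t=P_tC^T+\Xi .$$

The two blocks of $\mathcal K$ are then $K_t+WS\psi^T$ and $S\psi^T$. Comparing blocks in (5), (6) gives the exact equations

$$d\hat\theta=t^{-1}V^{-1}\psi^Td\epsilon,\qquad dV/dt=t^{-1}(\psi^T\psi-V) \tag{7}$$

$$d\hat x=(A\hat x+Bu)dt+K_td\epsilon+Wd\hat\theta,\qquad dW/dt=AW+M-K_t\psi \tag{8}$$

$$dP_t/dt=AP_t+P_tA^T+Q+\Xi\Xi^T-K_tK_t^T. \tag{9}$$

The $m\times p$ matrix $\psi$ is called the *regressor*.

## III. Averaging

The slow variable is $\eta=(\hat\theta,V)$, with values in $\mathcal U=\Theta\times\{V>0\}$. The fixed $\theta$ system is the stationary solution of

$$d\hat x=(A\hat x+Bu)dt+Kd\epsilon,\qquad dW/dt=\mathscr AW+M-KN. \tag{10}$$

Put $e=C_0\hat x_0-C\hat x$, so that $d\epsilon=e\,dt+d\nu$. Define $f(\theta)=E\{\psi^Te\}$ and $G(\theta)=E\{\psi^T\psi\}$, with expectations taken in (10). In the time $r=\log t$, the ODE is

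$$d\theta/dr=V^{-1}f(\theta),\qquad dV/dr=G(\theta)-V. \tag{11}$$

At $\theta_0$ one has $\hat x=\hat x_0$, so $f(\theta_0)=0$. When the regressor covariance $G_0=G(\theta_0)$ is nonsingular, set

$$\eta_0=(\theta_0,G_0),\qquad \Gamma=-G_0^{-1}\,\partial f/\partial\theta\,(\theta_0).$$

The Jacobian of (11) at $\eta_0$ is block lower triangular, with diagonal blocks $-\Gamma$ and $-I$.

For a compact $\mathcal D\subset\mathcal U$, let $\tau$ be the first time at which $\eta$ is not interior to $\mathcal D$ or

$$|\hat x|+|W|+t^{4/5}|P_t-P(\hat\theta)|\ge t^{1/20}. \tag{12}$$

The filter has a unique solution at least up to $\tau$, and it is not projected or otherwise altered. Call $\mathcal D$ *isolating* if no solution of (11) other than the constant $\eta_0$ stays in $\mathcal D$ for all $r\in\mathbf R$.

**Theorem 1:** Assume A1), A2), and $G_0>0$.

a) Suppose that the eigenvalues of $\Gamma$ have positive real parts, that the solution of (11) from $(\theta_*,V_*)$ tends to $\eta_0$, and that the closure of its path is interior to $\mathcal D$. Then $\Pr\{\tau<\infty\}=O(t_0^{-k})$ for every $k$, as $t_0\to\infty$.

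In b)–d), let $\mathcal D$ be isolating, let $t_0$ be arbitrary, and let $\mathcal E\subseteq\{\tau=\infty\}$ be any event of positive probability.

b) With probability one on $\{\tau=\infty\}$, $\hat\theta\to\theta_0$ and $tS\to G_0^{-1}$.

c) If every eigenvalue of $\Gamma$ has real part greater than $1/2$, then, conditionally on $\mathcal E$, $\sqrt t(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\Lambda)$, where

$$(\Gamma-\tfrac12I)\Lambda+\Lambda(\Gamma-\tfrac12I)^T=G_0^{-1}. \tag{13}$$

d) If some eigenvalue has real part at most $1/2$, then $\sqrt t(\hat\theta-\theta_0)$ is not tight conditionally on $\mathcal E$.

The proof is given in Appendix A. Its methods, the Poisson equation and linearization on the event of convergence, are classical [12], [13]. It is included because [1] gives no limit distribution and assumes that projection never acts.

A realization is called *regular* at $\theta_0$ if $G_0>0$ and the condition in c) holds. By d), a realization with $G_0>0$ that is not regular misses the rate $t^{-1/2}$ altogether.

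*Remark:* For a regular realization, the domain of attraction of $\eta_0$ is open and contains $(\theta_0,V_*)$ for every $V_*>0$. Attraction is uniform on its compact subsets, so these are isolating. Hence a)–c) apply together whenever $\theta_*$ is close enough to $\theta_0$.

## IV. Constant Gain Realizations

Below, a transfer function applied to $\dot y$, $\dot\epsilon$, or $\dot\nu$ denotes the stationary output of that filter. The fixed $\theta$ prediction is

$$C\hat x=(I-h)\dot y+hg_uu,$$

which is the same in all realizations. So is its derivative $\Psi$, whose columns are

$$\Psi_i=\partial_i(C\hat x)=h\,\partial_i(h^{-1})\,\dot\epsilon+h\,\partial_ig_u\,u. \tag{14}$$

The Fisher information per unit time is $\mathcal I=E\{\Psi^T\Psi\}$, evaluated at $\theta_0$. A realization is *efficient* if it is regular and $\Lambda=\mathcal I^{-1}$. Up to an additive constant, the likelihood function of [1] is $J(\theta)=E|e|^2$. Its gradient is $-2E\{\Psi^Te\}$.

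**Lemma 1:** In the fixed $\theta$ system,

$$\Psi_i-\psi_i=C(sI-\mathscr A)^{-1}\partial_iK\,\dot\epsilon. \tag{15}$$

Also, if $G_0>0$, then $\Gamma=G_0^{-1}E\{\psi^T\Psi\}$ at $\theta_0$.

*Proof:* Differentiate the first equation of (10). The result is the equation for the column $W_i$, with the additional forcing $\partial_iK\,d\epsilon$. This gives (15). The second claim follows from $\partial_ie=-\Psi_i$ and from $e=0$ at $\theta_0$. Q.E.D.

The next lemma is the usual completion of squares for estimating functions.

**Lemma 2:** At $\theta_0$, let $\Psi^\circ$ be a random matrix with $\mathcal I^\circ=E\{\Psi^{\circ T}\Psi^\circ\}>0$ and $E\{\psi^T\Psi^\circ\}=E\{\psi^T\Psi\}$. If the realization is regular, then $\Lambda\ge(\mathcal I^\circ)^{-1}$, with equality only if $\psi=\Psi^\circ$. Conversely, if $\psi=\Psi^\circ$, then $\Gamma=I$ and $\Lambda=G_0^{-1}=(\mathcal I^\circ)^{-1}$.

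*Proof:* Put $\Lambda^\circ=(\mathcal I^\circ)^{-1}$ and $R=\psi G_0^{-1}-\Psi^\circ\Lambda^\circ$. By Lemma 1 and (13),

$$E\{R^TR\}=G_0^{-1}-\Gamma\Lambda^\circ-\Lambda^\circ\Gamma^T+\Lambda^\circ=(\Gamma-\tfrac12I)(\Lambda-\Lambda^\circ)+(\Lambda-\Lambda^\circ)(\Gamma-\tfrac12I)^T.$$

The solution $\Lambda-\Lambda^\circ$ of this Lyapunov equation is nonnegative, and it vanishes only if $R=0$. In that case, taking covariances gives $G_0^{-1}=\Lambda^\circ$, and so $\psi=\Psi^\circ$. The converse follows directly from Lemma 1 and (13). Q.E.D.

Define the *signal subspace* $\mathcal Y(\theta)\subseteq\mathbf R^m$ as the range of $(2\pi)^{-1}\int(\Phi-I)d\omega$. Let $\Pi(\theta)$ be the orthogonal projector onto it, and put $\Pi^\perp=I-\Pi$. These do not depend on the realization. In an uncorrelated realization the integral equals $CXC^T$, where $AX+XA^T+Q=0$.

**Lemma 3:** In every uncorrelated realization, $\ker K=\ker(CPC^T)=\mathcal Y^\perp$.

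*Proof:* Since $K=PC^T$ and $P,X\ge0$, it suffices to show that $\ker P=\ker X$. The equation $A(X-P)+(X-P)A^T+KK^T=0$ gives $P\le X$, so $\ker X\subseteq\ker P$. Conversely, (2) gives

$$P=\int_0^\infty e^{\mathscr At}(Q+KK^T)e^{\mathscr A^Tt}dt.$$

If $Pb=0$, then $z(t)=e^{\mathscr A^Tt}b$ satisfies $Qz=0$ and $K^Tz=0$. Hence $\dot z=A^Tz$, so $Qe^{A^Tt}b=0$ for all $t\ge 0$, and $Xb=0$. Q.E.D.

**Theorem 2:** Assume A1), A2), and $\mathcal I>0$.

a) A realization is efficient at $\theta_0$ if and only if $C(sI-\mathscr A)^{-1}\partial_iK\equiv0$ at $\theta_0$ for all $i$. For an observable realization, this says that $\partial_iK(\theta_0)=0$ for all $i$.

b) If $\Theta$ is convex and $\mathcal Y(\theta)$ is constant, some change of coordinates in the given model makes $K$ constant.

c) Whatever $\Theta$ and $\mathcal Y$ are, some correlated realization of dimension $n+m$ has constant $K$.

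The realizations in b) and c) do not depend on $\theta_0$, and by a) they are efficient.

*Proof:* Part a) is Lemma 2 with $\Psi^\circ=\Psi$, combined with (15).

For b), Lemma 3 shows that $K$ has constant rank. Its Moore–Penrose inverse $K^+$ is therefore smooth, and $K^+K=\Pi$. Fix $\bar\theta\in\Theta$. Along the segment $\bar\theta+l(\theta-\bar\theta)$, $0\le l\le1$, solve

$$dY/dl=(dK/dl)K^+Y,\qquad Y(0)=I.$$

Since $K=K\Pi$ with $\Pi$ constant, $(dK/dl)K^+K=dK/dl$. Thus $K$ and $YK(\bar\theta)$ solve the same linear initial value problem. The matrix $T(\theta)=Y(1)^{-1}$ is smooth in $\theta$, and $T(\theta)K(\theta)=K(\bar\theta)$.

For c), adjoin the filtered output $d\xi=(Cx-\xi)dt+dw$ to the state. Substitution shows that $\operatorname{diag}(P,0)$ solves (2) for the enlarged system. The gain is $\binom KI$ and the closed-loop matrix is $\operatorname{diag}(\mathscr A,-I)$. In the coordinates $(x-K(\theta)\xi,\ \xi)$ the gain is $\binom0I$. Q.E.D.

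*Remark:* When $K$ is constant, $\psi=\Psi$ for every $\theta$, and (11) is exactly the ODE of the RPE method. The product $CK$ is determined by $h$, so whenever it varies with $\theta$, a constant gain forces $C$ to vary. This is why such realizations do not arise in [1].

## V. Uncorrelated Noises

It remains to treat a moving signal subspace when the noises are to stay uncorrelated. Suppose $\dim\mathcal Y(\theta)$ is constant, so that $\Pi$ is smooth. At $\theta_0$ define

$$\mathcal L_{ij}=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}\big[\partial_i\Pi\,(I-h)^*(I-h)\,\partial_j\Pi\big]d\omega. \tag{16}$$

Like $\mathcal I$, this matrix does not depend on the realization.

**Theorem 3:** Assume A1), A2), $\mathcal I>0$, and that $\dim\mathcal Y(\theta)$ is constant.

a) $\mathcal L\ge0$ and $\mathcal I-\mathcal L>0$. Moreover, $\mathcal L=0$ if and only if $\partial_i\Pi(\theta_0)=0$ for all $i$.

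b) Every regular uncorrelated realization, of any dimension, satisfies

$$\Lambda\ge(\mathcal I-\mathcal L)^{-1}. \tag{17}$$

c) There is an uncorrelated realization of dimension $n+m$, not depending on $\theta_0$, for which $\Gamma=I$ and $\Lambda=G_0^{-1}=(\mathcal I-\mathcal L)^{-1}$.

d) If $\dim\mathcal Y=1$, then $(\mathcal I-\mathcal L)^{-1}\le2\mathcal I^{-1}$.

*Proof:* At $\theta_0$, $d\epsilon=d\nu$, and the processes $u$, $\Pi\nu$, $\Pi^\perp\nu$ are independent. Use (14) to write $\Psi=\Psi^\circ+\Upsilon$, where $\Upsilon$ is the part driven by $\Pi^\perp\nu$. This splitting does not depend on the realization.

Take any uncorrelated realization. By Lemma 3, $K\Pi^\perp=0$. Therefore, by (4) and (10), the processes $\hat x=\hat x_0$, $W$, and $\psi$ are driven by $u$ and $\Pi\nu$ alone. Differentiating $K\Pi^\perp=0$ gives $\partial_iK\,\Pi^\perp=K\partial_i\Pi$. Thus (15) splits into

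$$\Upsilon_i=(I-h)\,\partial_i\Pi\,\dot\nu,\qquad \Psi_i^\circ-\psi_i=C(sI-\mathscr A)^{-1}\partial_iK\,\Pi\,\dot\nu. \tag{18}$$

Hence $E\{\Upsilon^T\Upsilon\}=\mathcal L$. By independence,

$$E\{\Psi^{\circ T}\Psi^\circ\}=\mathcal I-\mathcal L,\qquad E\{\psi^T\Psi^\circ\}=E\{\psi^T\Psi\}. \tag{19}$$

To prove a), fix $c\in\mathbf R^p$ and put $\partial=\sum c_i\partial_i$. Let $\Omega=CPC^T$, the coefficient of $s^{-1}$ in the expansions of both $h^{-1}$ and $I-h$ at infinity. It is symmetric with range $\mathcal Y$. Since $\partial\Pi=\partial\Pi\,\Pi+\Pi\,\partial\Pi$,

$$\partial\Pi\,\Omega=0\quad\text{implies}\quad\partial\Pi=0. \tag{20}$$

If $\Upsilon c=0$, then $\Omega\,\partial\Pi=0$ by (18), and transposing gives $\partial\Pi=0$. This proves the last claim of a), the converse being clear.

Now suppose $\Psi^\circ c=0$. Then (14) gives $\partial(h^{-1})\Pi=0$, so $\partial\Omega\,\Pi=0$. Differentiate $\Pi^\perp\Omega=0$ and multiply on the right by $\Pi$ to get $\partial\Pi\,\Omega=\Pi^\perp\partial\Omega\,\Pi=0$. By (20), $\Upsilon c=0$. Thus $\Psi c=0$, and $c=0$. This proves a). Part b) now follows from (19) and Lemma 2.

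For c), adjoin to the given model $m$ idle states obeying $d\xi=-\xi\,dt$. The enlarged system has output matrix $(C\ \ 0)$, gain $\binom K0$, and closed-loop matrix $\operatorname{diag}(\mathscr A,-I)$. Change coordinates by

$$T=\begin{pmatrix}I-KK^+&K\\K^+&\Pi^\perp\end{pmatrix}. \tag{21}$$

This matrix is smooth. The identities $K^+K=\Pi$, $K\Pi=K$, and $\Pi K^+=K^+$ give $T^2=I$. The new gain is $\binom0\Pi$. In the new realization, the transfer function in the second equation of (18) is

$$\big(C(sI-\mathscr A)^{-1}\ \ \ 0\big)\,T\begin{pmatrix}0\\ \partial_i\Pi\,\Pi\end{pmatrix}=C(sI-\mathscr A)^{-1}K\,\partial_i\Pi\,\Pi.$$

It vanishes because $K=K\Pi$ and $\Pi\,\partial_i\Pi\,\Pi=0$. Hence $\psi=\Psi^\circ$, and Lemma 2 gives c).

For d), $\Phi=\Pi^\perp+\varphi\Pi$ with a scalar $\varphi\ge1$. Thus $h=\Pi^\perp+h_1\Pi$, with $|h_1|\le1$ on the imaginary axis. The transfer function from $\dot\nu$ to $\Upsilon c$ is $(1-h_1)\Pi\,\partial\Pi$. The one from $\dot\nu$ to $\Pi^\perp\Psi^\circ c$ is

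$$\Pi^\perp h\,\partial(h^{-1})\Pi=h_1^{-1}(1-h_1)\,\partial\Pi\,\Pi.$$

At every frequency its Frobenius norm is at least that of the first. So $\mathcal I-\mathcal L\ge\mathcal L$, which is d). Q.E.D.

*Remark:* The proof identifies what is lost. When $\mathcal Y$ turns, the true gradient draws on the past of the channels that contain only noise. No uncorrelated realization feeds those channels to its state. In the optimal realization the filter also reports its accuracy correctly, since $tS\to\Lambda$.

*Example 1:* Let $dx=ax\,dt+\sigma dv$ with known $a<0$ and $\sigma>0$, and let $C=(\cos\theta\ \ \sin\theta)^T$, so that $\theta$ is a bearing. Put $\lambda=(a^2+\sigma^2)^{1/2}$. Then $h_1=(s-a)/(s+\lambda)$ does not depend on $\theta$, and

$$\mathcal L=\frac{(\lambda+a)^2}{2\lambda},\qquad \mathcal I-\mathcal L=\frac{(\lambda+a)^2}{2|a|}.$$

The bound (17) is $1+|a|/\lambda$ times the Cramér–Rao bound. Letting $\sigma\to0$ shows that the constant 2 in d) is sharp.

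*Example 2:* No such constant exists for $\dim\mathcal Y=2$. For $\delta>0$, let

$$dx_1=-x_1dt+dv,\qquad dx_2=(x_1-x_2)dt,\qquad Cx=(x_1-2x_2,\ \ \delta x_1\cos\theta,\ \ \delta x_1\sin\theta)^T.$$

Since $C^TC$ does not depend on $\theta$, neither does $P$. At $\theta_0=0$ one has $K\partial C=0$ and $\partial K\,\Pi=0$. Thus $W=0$, and $\Psi^\circ=\psi=(0,0,\delta\hat x_1)^T$. With $P_1$ the first column of $P$, and $\|\cdot\|_2$ the $H_2$ norm,

$$\mathcal I-\mathcal L=\delta^2E\hat x_1^2,\qquad \mathcal L=\delta^2\|C(sI-\mathscr A)^{-1}P_1\|_2^2.$$

Both coefficients of $\delta^2$ are continuous at $\delta=0$. Now $Ex_1^2=1/2$ and $Ex_1x_2=1/4$. So the Markov process $x_1$ is uncorrelated with the present and past of $x_1-2x_2$. At $\delta=0$, therefore, $\hat x_1=0$ and $P_1\ne0$. The state is observable from $x_1-2x_2$, so the $H_2$ norm is positive there. Hence $\mathcal I/(\mathcal I-\mathcal L)\to\infty$ as $\delta\to0$.

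## VI. Unknown State Noise Covariance

In this section $A$, $B$, and $C$ are known in the given model. In the given coordinates $M=N=0$, so $\psi=0$ and $\hat\theta$ never moves. This is the failure described in [1].

A formula for $f$ is needed first. Let $h_0$ and $\Phi_0$ be the values of $h$ and $\Phi$ at $\theta_0$, and put $g=hh_0^{-1}$. Since $g_u$ is known, $\dot\epsilon=g\dot\nu$ and $e=(g-I)\dot\nu$. Suppose $\psi_i=\rho_i\dot\epsilon$, with $\rho_i$ rational, stable, and strictly proper. Then

$$f_i=\frac1{2\pi}\int\operatorname{tr}[\rho_ig(g-I)^*]d\omega=\frac1{4\pi}\int\operatorname{tr}\big[(\rho_i+\rho_i^*)\,h(\Phi_0-\Phi)h^*\big]d\omega. \tag{22}$$

For the second equality, write $g(g-I)^*=(gg^*-I)-(g-I)$. The product $\rho_i(g-I)$ is stable and $O(s^{-2})$, so its integral is zero. The factor $gg^*-I=h(\Phi_0-\Phi)h^*$ is Hermitian, and taking real parts gives (22).

The estimate can leave $\Theta$, so a statement with probability one needs a device to bring it back. The following *restart facility* uses no knowledge of $\theta_0$. Choose increasing compact sets $\mathcal D_k$ whose interiors exhaust $\mathcal U$. Choose a sequence $\theta^{(k)}$ in which each point of a countable dense subset of $\Theta$ occurs infinitely often. Run $k$ starts from $(\theta_*,V_*)=(\theta^{(k)},I)$ and is stopped at the time $\tau$ belonging to $\mathcal D_k$. Its $t_0$ is the first integer after run $k-1$ was stopped, with $t_0=1$ for the first run.

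**Theorem 4:** Assume A1) and A2). Let $Q(\theta)=Q_0+\sum\theta_iQ_i\ge0$ on a convex $\Theta$, and suppose distinct parameters give distinct spectra. Then $\mathcal I>0$ and $\mathcal Y$ is constant. In the coordinates of Theorem 2-b), the following hold for every $\theta_0\in\Theta$.

a) With the restart facility, with probability one there are only finitely many restarts, $\hat\theta\to\theta_0$, and $tS\to\mathcal I^{-1}$. Furthermore, $\sqrt t(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.

b) If $p=1$, then from any $(\theta_*,V_*)$ the filter without restarts converges to $\theta_0$ with probability $1-O(t_0^{-k})$, for every $k$.

*Proof:* For $b\in\mathbf R^m$, the function $b^TCX(\theta)C^Tb$ is affine and nonnegative on the open set $\Theta$. It therefore vanishes everywhere or nowhere, so $\mathcal Y$ is constant.

In the new coordinates $\psi=\Psi$. By (14), $\rho_i=h\,\partial_i(h^{-1})$, and so $\rho_i+\rho_i^*=h\,\partial_i\Phi\,h^*$. Since $\Phi$ is affine and one-to-one in $\theta$, the functions $\partial_i\Phi$ are linearly independent. Hence so are the $\rho_i$, and $\mathcal I>0$. By (22),

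$$(\theta_0-\theta)^Tf(\theta)=\frac1{4\pi}\int\operatorname{tr}\big[(h(\Phi_0-\Phi)h^*)^2\big]d\omega>0\qquad\text{for }\theta\ne\theta_0. \tag{23}$$

Along (11), $dJ/dr=-2f^TV^{-1}f$, which is negative unless $\theta=\theta_0$. Suppose a solution stays in a compact set for all real $r$. By the invariance principle, its limit points as $r\to-\infty$ have $\theta=\theta_0$, where $J=0$. Since $J$ is nonnegative and nonincreasing, it vanishes along the solution, and $\theta\equiv\theta_0$. Then $V-G_0$ is a bounded multiple of $e^{-r}$, so it is zero. Thus every compact subset of $\mathcal U$ is isolating.

Choose $\theta_*$ in the dense set so that $(\theta_*,I)$ is attracted to $\eta_0$. Choose $k_0$ so that the closure of its path is interior to $\mathcal D_{k_0}$. Apply Theorem 1-a) and the Borel–Cantelli lemma. With probability one, for all large integers $t_0$, the filter started from $(\theta_*,I)$ at $t_0$ has $\tau=\infty$ for $\mathcal D_{k_0}$, and hence for every larger set. Infinitely many restarts would launch one of these runs, which is a contradiction.

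The events "the last run is run $k$ and starts at $t_0$" therefore form a countable partition, up to a null set. Theorem 1-b) and c), applied on each event of positive probability, prove a).

If $p=1$, (23) shows that $\theta$ moves monotonically toward $\theta_0$. Meanwhile $V$ stays positive and bounded. So every solution of (11) tends to $\eta_0$, and Theorem 1 gives b). Q.E.D.

*Remark:* Uniqueness of the stationary point, used through (23), has a discrete-time counterpart in which the gain itself is the parameter [14].

For a single unknown noise scale, convergence can be had without computing a gain. The positivity that is needed is supplied by Kalman's return difference inequality $hh^*\le I$ [15].

**Theorem 5:** Assume A1) and A2). Let $Q=\theta^2Q_1$ on $\Theta=(0,\infty)$, with $\Phi\not\equiv I$, and use the coordinates $z=\theta^{-\alpha}x$ with $\alpha>0$. From any $(\theta_*,V_*)$, the filter without restarts converges to $\theta_0$ with probability $1-O(t_0^{-k})$, for every $k$. Moreover, $\Gamma=\gamma/\alpha$, where $\gamma>0$ is given below and does not depend on $\alpha$. Thus the realization is regular exactly when $\alpha<2\gamma$.

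*Proof:* By (15), a change of coordinates $T$ adds $-C(sI-\mathscr A)^{-1}T^{-1}\partial T\,K\dot\epsilon$ to the regressor. Here this gives $\psi=(\alpha/\theta)(I-h)\dot\epsilon$. Put $D=I-hh^*=h(\Phi-I)h^*$, which is nonnegative and not identically zero. Then

$$(I-h)+(I-h)^*=(I-h)(I-h)^*+D,\qquad h(\Phi_0-\Phi)h^*=(\theta_0^2/\theta^2-1)D.$$

By (22),

$$f(\theta)=\frac\alpha\theta\Big(\frac{\theta_0^2}{\theta^2}-1\Big)\kappa(\theta),\qquad \kappa=\frac1{4\pi}\int\operatorname{tr}\big[((I-h)(I-h)^*+D)D\big]d\omega>0.$$

Also $G_0=(\alpha/\theta_0)^2\|I-h_0\|_2^2>0$. Hence $\Gamma=\gamma/\alpha$, with $\gamma=2\kappa(\theta_0)/\|I-h_0\|_2^2$. Since $f$ has the sign of $\theta_0-\theta$, the proof ends as for Theorem 4-b). Q.E.D.

*Example 3:* The first-order example of [1] is $dx=ax\,dt+\theta\,dv$, $dy=x\,dt+dw$, with $a<0$. Put $\lambda=(a^2+\theta^2)^{1/2}$, so that $K=a+\lambda$. In the coordinates of Theorem 5,

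$$\psi=\frac{\alpha K}{\theta(s+\lambda)}\dot\epsilon,\qquad \Psi=\frac{\theta}{\lambda(s+\lambda)}\dot\epsilon.$$

At $\theta_0$ this gives $\Psi=\Gamma\psi$, $\gamma=1+|a|/\lambda$, and $\Lambda\mathcal I=\Gamma^2/(2\Gamma-1)$ when $\Gamma>1/2$. The same filter on the same data therefore behaves as follows.

| State | Behavior of the EKFPE |
|---|---|
| $x$ | The estimate never moves. |
| $x/\theta^\alpha$, $\alpha\ge2\gamma$ | It converges, but not at the rate $t^{-1/2}$. |
| $x/\theta$ | It converges, with variance below $4/3$ times the Cramér–Rao bound. |
| $x/K(\theta)$ | It is efficient. |

## Conclusions

The inability of the EKFPE to learn a state noise covariance is a property of the coordinates. For an identifiable affine covariance model, coordinates with constant Kalman gain and a restart facility give convergence with probability one, at the Cramér–Rao bound.

A different defect cannot be removed by coordinates. When the signal subspace turns with the parameter, every regular uncorrelated realization loses at least the information $\mathcal L$, and the realization (21) loses exactly that much. Sharing the measurement noise with $m$ additional states recovers it.

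For general models the convergence obtained is local. The bound (17) makes no statement about realizations with singular $G_0$, and feedback inputs have not been treated.

## Appendix A
## Proof of Theorem 1

In this Appendix $s$ denotes a time. Put $\beta=(v_u,\nu)$, and let $\mathcal F_t$ be generated by its increments up to $t$. Define

$$Z=(x_u,\hat x_0,\hat x,\operatorname{col}W),\qquad \Delta=t^{4/5}(P_t-P(\hat\theta)).$$

The fixed $\theta$ system has the form $dZ=\mathsf A(\theta)Z\,dt+\mathsf B(\theta)d\beta$. The matrix $\mathsf A$ is block triangular with stable diagonal blocks, so it is stable. Equation (7) reads

$$d\eta=t^{-1}[b(\eta,Z)dt+\sigma(\eta,Z)d\beta] \tag{24}$$

where $b=(V^{-1}\psi^Te,\ \psi^T\psi-V)$ and $\sigma\,d\beta=(V^{-1}\psi^Td\nu,\ 0)$. A bar denotes the mean in the fixed $\theta$ system, so $\bar b$ is the right side of (11).

Call a time $t$ *good* if $t<\tau$ and $|x_u|+|\hat x_0|<t^{1/20}$. The data are stationary and Gaussian. By the Borel–Cantelli lemma, with probability one on $\{\tau=\infty\}$, all large times are good.

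At good times $Z$ and $\Delta$ are $O(t^{1/20})$, $b=O(t^{1/10})$, $\sigma=O(t^{1/20})$, and $K_t-K(\hat\theta)=O(t^{-3/4})$. These bounds, and those in (25)–(28), have nonrandom constants independent of $t_0$. From (8),

$$dZ=[\mathsf A(\hat\theta)Z+O(t^{-7/10})]dt+[\mathsf B(\hat\theta)+O(t^{-3/4})]d\beta. \tag{25}$$

With $\tilde P=P_t-P(\hat\theta)$, the right side of (9) equals $\mathscr A\tilde P+\tilde P\mathscr A^T-\tilde PC^TC\tilde P$. Itô's formula gives $dP(\hat\theta)=O(t^{-9/10})dt+O(t^{-19/20})d\beta$. Hence

$$d\Delta=[\mathscr A\Delta+\Delta\mathscr A^T+O(t^{-1/10})]dt+O(t^{-3/20})d\beta. \tag{26}$$

**Lemma 4:** Let $q=Z^T\mathsf Q(\eta)Z+q_0(\eta)$ have smooth coefficients, with $\mathsf Q$ symmetric. Let $\chi=Z^T\mathsf L(\eta)Z$, where $\mathsf A^T\mathsf L+\mathsf L\mathsf A=-\mathsf Q$. At good times,

$$d\chi=[\bar q(\eta)-q+O(t^{-3/5})]dt+[\chi_Z\mathsf B+O(t^{-3/5})]d\beta. \tag{27}$$

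With probability one on $\{\tau=\infty\}$, $t^{-1}\int_{t_0}^t(q-\bar q)ds\to0$.

*Proof:* The fixed $\theta$ generator maps $\chi$ to $-Z^T\mathsf QZ+\operatorname{tr}(\mathsf B^T\mathsf L\mathsf B)$. This has mean zero, so it equals $\bar q-q$. By (24) and (25), each remaining term in Itô's formula is $O(t^{-13/20})$. This proves (27).

By time change and the law of the iterated logarithm, a continuous local martingale is $O(t^{3/5})$ almost surely on the event that its quadratic variation is $O(t^{11/10})$. Integrating (27) therefore gives the last claim. Q.E.D.

From now on, $\chi$ is the vector obtained by applying Lemma 4 to the components of $b$. Combining (24) and (27) gives

$$d(\eta+\chi/t)=t^{-1}[\bar b(\eta)+O(t^{-3/5})]dt+t^{-1}d\mathsf N,\qquad d\mathsf N=[\sigma+\chi_Z\mathsf B+O(t^{-3/5})]d\beta. \tag{28}$$

The integrand of the local martingale $\mathsf N$ is $O(t^{1/20})$ at good times. Define $\varrho$ by

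$$\eta(t)=\eta(t_0)+\int_{t_0}^t\bar b(\eta(s))\,ds/s+\varrho(t). \tag{29}$$

*Proof of Theorem 1-a):* Let $\tau'\le\tau$ be the first time that is not good. It suffices to bound $\Pr\{\tau'<\infty\}$.

First consider an exit caused by the size of $Z$ or $\Delta$. Let $U$ be one plus the quadratic Lyapunov function of $(Z,\Delta)$ whose derivative along the linear drifts in (25), (26) is $-|Z|^2-|\Delta|^2$. It is smooth in $\hat\theta$ and is comparable to $1+|Z|^2+|\Delta|^2$ on $\mathcal D$. Before $\tau'$, its drift is at most $-cU+O(1)$ for some $c>0$, and its diffusion coefficient is $O(U^{1/2})$. Hence the drift of $U^k$ is bounded above by a constant, for each $k\geq 20$.

The moments of $U(t_0)$ do not depend on $t_0$. Therefore the expectation of $t^{-2}U^k$, stopped at $\tau'$, is bounded uniformly in $t$ and $t_0$. At an exit of the kind considered, $t^{-2}U^k\ge c_kt_0^{k/10-2}$. Such an exit thus has probability $O(t_0^{2-k/10})$, with $k$ arbitrary.

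Next consider an exit of $\eta$. By (28), up to $\tau'$ the process $\varrho$ is $O(t_0^{-3/5})$ plus a martingale with quadratic variation $O(t_0^{-9/10})$. For each $\delta>0$, the exponential martingale inequality shows that $\Pr\{\sup_{t\le\tau'}|\varrho|>\delta\}$ decays faster than any power of $t_0$.

It remains to show that $\sup|\varrho|\le\delta$ prevents this exit when $\delta$ is small. Since $\eta_0$ is asymptotically stable, there is a closed ball about it, of some radius $d$, with the following property. The solutions of (11) starting in the ball or at $(\theta_*,V_*)$ tend uniformly to $\eta_0$ and stay farther than $d$ from the complement of $\mathcal D$. Choose $L$ so that all of them are within $d/2$ of $\eta_0$ after time $L$.

Let $c'$ be a Lipschitz constant for $\bar b$ on $\mathcal D$. On each interval $[t_0e^{jL},t_0e^{(j+1)L}]$, cut off at $\tau'$, Gronwall's inequality keeps $\eta$ within $2\delta e^{c'L}$ of the ODE solution with the same starting value. If $2\delta e^{c'L}\le d/2$, induction on $j$ shows that each completed interval ends in the ball and that $\eta$ never reaches the boundary of $\mathcal D$. Q.E.D.

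*Proof of Theorem 1-b):* On $\{\tau=\infty\}$, the local martingale $\int s^{-1}d\mathsf N$ has finite total quadratic variation. By (28), $\varrho(t)$ converges. Apply (29) and the Arzelà–Ascoli theorem. Every sequence $t_j\to\infty$ has a subsequence along which $r\mapsto\eta(t_je^r)$ converges locally uniformly to a solution of (11) lying in $\mathcal D$ for all real $r$. Since $\mathcal D$ is isolating, this solution is $\eta_0$. Q.E.D.

Let $\mu$ be the $\theta$ component of $\mathsf N$. If $\tau<\infty$, continue $\mu$ after $\tau$ by an independent Wiener process with covariance $G_0^{-1}$, and enlarge $\mathcal F_t$ accordingly.

**Lemma 5:** If $\mathcal D$ is isolating, $t^{-1}\langle\mu\rangle_t\to G_0^{-1}$ with probability one.

*Proof:* Only the event $\{\tau=\infty\}$ needs attention. There $V\to G_0$ and $\int_{t_0}^t\psi^T\psi\,ds=tV-t_0V_*$. So the term $\sigma$ in (28), taken alone, gives the stated limit.

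Let $\chi^\theta$ be the $\theta$ component of $\chi$, and put $q=|\chi^\theta_Z\mathsf B|^2$ in the Frobenius norm. By the Cauchy–Schwarz inequality, it suffices to show that the time average of $q$ tends to zero. By Lemma 4 and part b), that average tends to $\bar q(\eta_0)$.

In the stationary fixed $\theta_0$ system, $e=0$ and $f=0$. Hence $\chi^\theta(\eta_0,Z_t)$ has no drift, and

$$E|\chi^\theta(\eta_0,Z_t)-\chi^\theta(\eta_0,Z_0)|^2=t\,\bar q(\eta_0).$$

By stationarity the left side is bounded in $t$, so $\bar q(\eta_0)=0$. Q.E.D.

Put $\Gamma'=\Gamma-\frac12I$, and define

$$\mathsf X(t_1,t)=\int_{t_1}^t(s/t)^{\Gamma'}s^{-1/2}d\mu(s),\qquad \Lambda_L=\int_0^Le^{-\Gamma'r}G_0^{-1}e^{-\Gamma'^Tr}dr.$$

**Lemma 6:** Let $\mathcal D$ be isolating and let $t\to\infty$. If $t_1=te^{-L}$ with $L$ fixed, the conditional law of $\mathsf X(t_1,t)$ given $\mathcal F_{t_1}$ tends in probability to $\mathcal N(0,\Lambda_L)$. If $t_1$ is fixed and the realization is regular, it tends to $\mathcal N(0,\Lambda)$.

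*Proof:* Write $\langle\mu\rangle_s=sG_0^{-1}+o(s)$ and integrate by parts. In the two cases, the quadratic variation of the integral tends almost surely to $\Lambda_L$ and to $\Lambda_\infty=\Lambda$.

Let $Y$ be any linear functional of the integral, regarded as a local martingale in its upper limit on $[t_1,t]$. Let $\ell$ be the limit of its total quadratic variation. Stop $Y$ when $\langle Y\rangle$ reaches $\ell+1$, which happens with probability tending to zero. Then $\exp(iY+\langle Y\rangle/2)$ is a bounded martingale with conditional mean one. It follows that $E\{e^{iY}\mid\mathcal F_{t_1}\}\to e^{-\ell/2}$ in $L^1$. Q.E.D.

*Proof of Theorem 1-c):* Work on $\{\tau=\infty\}$, with constants now allowed to be random. Let $-H$ be the Jacobian of $\bar b$ at $\eta_0$. The real parts of the eigenvalues of $H$ exceed some $\gamma_1\in(1/2,3/5)$. Define

$$\zeta=\int_{t_0}^t(s/t)^Hs^{-1}d\mathsf N=t^{-1}\mathsf N(t)-\int_{t_0}^t(s/t)^H(H-I)s^{-2}\mathsf N(s)ds.$$

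Since $\mathsf N=O(t^{3/5})$, it follows that $\zeta=O(t^{-2/5})$. The difference $\tilde\eta=\eta+\chi/t-\eta_0-\zeta$ tends to zero. By (28) and Taylor's formula,

$$t\,d\tilde\eta/dt=-H\tilde\eta+O(|\tilde\eta|^2)+O(t^{-3/5}).$$

In a quadratic norm adapted to $H$, this gives $t\,d|\tilde\eta|/dt\le-\gamma_1|\tilde\eta|+O(t^{-3/5})$ for almost all large $t$. Hence $\tilde\eta=O(t^{-\gamma_1})=o(t^{-1/2})$. Because $H$ is block lower triangular, for each fixed $t_1\ge t_0$,

$$\sqrt t(\hat\theta-\theta_0)=\mathsf X(t_1,t)+o(1).$$

The event $\mathcal E$ can be approximated in probability, as closely as desired, by an event of some $\mathcal F_{t_1}$. Lemma 6 now gives c). Q.E.D.

*Proof of Theorem 1-d):* Put $\xi=\hat\theta-\theta_0+\chi^\theta/t$. On $\{\tau=\infty\}$, part b) gives $V^{-1}f(\hat\theta)=-(\Gamma+o(1))(\hat\theta-\theta_0)$. Thus

$$d\xi=t^{-1}[-\Gamma\xi+o(|\xi|)+O(t^{-3/5})]dt+t^{-1}d\mu.$$

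Suppose that $\sqrt t(\hat\theta-\theta_0)$, and hence $\sqrt t\,\xi$, is tight on $\mathcal E$. Fix $L$ and put $t_1=te^{-L}$. By Lemma 5 and Gronwall's inequality, $\sqrt t\sup_{[t_1,t]}|\xi|$ is also tight on $\mathcal E$. Variation of constants then gives, on $\mathcal E$,

$$\sqrt t\,\xi(t)=e^{-\Gamma'L}\sqrt{t_1}\,\xi(t_1)+\mathsf X(t_1,t)+o_P(1).$$

The first term on the right, taken as zero if $\tau\le t_1$, is $\mathcal F_{t_1}$-measurable. Apply Lemma 6 along a leading eigenvector of $\Lambda_L$. For every $c>0$,

$$\limsup_{t\to\infty}\Pr\{\mathcal E,\ \sqrt t|\xi(t)|\le c\}\le(c+1)\|\Lambda_L\|^{-1/2}.$$

Under the hypothesis of d), $e^{-\Gamma'r}$ has spectral radius at least one for all $r\ge0$. So $\|\Lambda_L\|\to\infty$ as $L\to\infty$. The left side is therefore zero for every $c$, which contradicts tightness. Q.E.D.
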